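# The Integrality Gap of Multistage Facility Location on a Tree Is 3 at Every Fixed Level of the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uncapacitated multistage facility location problem on a tree, with no bound on the number of stages. For every $t$ and $\varepsilon>0$ we construct an instance whose optimum is at least $3-\varepsilon$ times the value of the level-$t$ Lasserre relaxation of the standard formulation. The tree has unit edges, unit demands and maximum degree 3; the number of stages depends on $t$ and $\varepsilon$. Hence the bound 3 of Aardal, Chudak and Shmoys for the linear relaxation in arbitrary metrics is tight already on trees, and no fixed level of the hierarchy improves it. We also show that the problem is strongly NP-hard on stars when the number of stages is part of the input.

**Keywords:** Multistage facility location problem · Tree network · Integrality gap · Lasserre hierarchy

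## 1 Introduction

In a multistage location problem the product visits one open facility at each of $k$ successive stages and is then delivered to a consumer. One pays for opening the facilities and for carrying every unit of the product along its route. The problem is NP-hard, and two lines of research on it concern us.

1. Exact solution on simple networks. The one-stage problem on a tree is polynomially solvable, and its linear relaxation gives the exact optimum [12]. On a path, dynamic programming handles any number of stages [4]. On a tree with $n$ nodes and at most $m$ possible facilities per stage, Gimadi and Kurochkin [5] solve the two-stage problem in time $O(nm^3)$, and Gimadi and Shevyakov [6] give an $O(nm^6)$ algorithm for three stages. The latter authors ask whether trees remain tractable for an arbitrary number of stages.

2. Approximation in general metrics. Aardal, Chudak and Shmoys [1] round the linear relaxation with a loss of at most 3 for every $k$. A lifted relaxation gives better ratios for fixed $k$, but they tend to 3 as $k$ grows [2,3]. For one stage the integrality gap is $1.463\ldots$ [8,10]. For unbounded $k$, a ratio below 1.61 is excluded under a standard complexity assumption [13]. These lower bounds do not apply to trees.

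One might expect the relaxation to be much better on trees than in general metrics, or to become so after a few rounds of a lift-and-project method. In this article we prove that neither is true when $k$ is unbounded. The integrality gap on trees is exactly 3, and it remains 3 at every fixed level of the Lasserre hierarchy. The result needs no complexity assumption, and it also determines the gap in general metrics. A short separate reduction answers the question of [6] in the negative, unless P = NP.

The construction starts from the parity lower bound of Grigoriev [7], in the form proved by Potechin [16]. Amplifying a gap by recursive substitution is a known idea. It was used for group Steiner trees in [11], and for cuts in diamond-like graphs in [9,15]. Here the recursion takes place in the plane whose coordinates are the depth in the tree and the stage number, so the network itself stays acyclic.

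## 2 The General Formulation and Definitions

Let $G=(N,E)$ be a tree with nonnegative edge lengths, and let $c(u,v)$ be the distance in $G$. The demand points form a set $J\subset N$ and have demands $b_j$. For each stage $r$ a set $M_r$ of possible facilities is given, located at distinct nodes. Opening facility $i$ costs $g_i\ge0$. All data are rational, and the stages are numbered in the order of processing.

A *route* $P=(i_1,\dots,i_k)$ contains one facility of each stage. Its length for $j\in J$ is
$$c_{Pj}=c(i_1,i_2)+\dots+c(i_{k-1},i_k)+c(i_k,j).$$
The standard formulation [1,6] is
$$\sum_i g_iy_i+\sum_{j\in J}b_j\sum_P c_{Pj}x_{Pj}\to\min \tag{1}$$
subject to
$$\sum_P x_{Pj}-1=0\quad\text{for all } j, \tag{2}$$
$$y_i-\sum_{P\ni i}x_{Pj}\ge0\quad\text{for all } i,j, \tag{3}$$
$$y_i^2-y_i=0,\qquad x_{Pj}^2-x_{Pj}=0\quad\text{for all } i,P,j. \tag{4}$$
The two terms of (1) are the *opening cost* and the *transportation cost*. Denote the optimum by OPT. Replacing (4) by $x,y\ge0$ gives the linear relaxation, whose value is denoted by LP.

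A *solution of level* $t\ge0$ is a linear functional $\Lambda$ on the polynomials in $x,y$ of degree at most $2t+2$ such that:

- $\Lambda(1)=1$, and $\Lambda(f^2)\ge0$ whenever $\deg f\le t+1$;
- $\Lambda(\psi f^2)\ge0$ for every inequality $\psi\ge0$ in (3), whenever $\deg f\le t$;
- $\Lambda(\psi f)=0$ for every equation $\psi=0$ in (2) and (4), whenever $\deg(\psi f)\le2t+2$.

Its opening and transportation costs are obtained by applying $\Lambda$ to the terms of (1). The infimum of their sum is the value $\mathrm{Las}_t$ of the level-$t$ Lasserre relaxation.

**Remark 1.** The numbers $\Lambda(x_{Pj})$ and $\Lambda(y_i)$ are feasible for the linear relaxation, so $\mathrm{LP}\le\mathrm{Las}_t\le\mathrm{OPT}$. The Lasserre hierarchy also refines the Sherali–Adams and Lovász–Schrijver hierarchies [14].

## 3 Main Statements

Fix $t\ge0$ and put $s=4t+5$, $q=s(s-1)/2$. Number the vertices of the complete graph $K_s$ by $a=1,\dots,s$ and its edges by $e=1,\dots,q$. We write $a\in e$ if $a$ is an end of edge $e$, and $[\,\cdot\,]$ for the indicator of a condition.

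Since $s$ is odd, $K_s$ has no perfect matching. The first lemma says that low-degree relaxations do not detect this.

**Lemma 1** ([16], Theorem 1.2 and Corollary 3.10). *There is a linear functional $\Lambda_0$ on the polynomials in $z_1,\dots,z_q$ of degree at most $2t+2$ with the following properties. It satisfies $\Lambda_0(1)=1$ and $\Lambda_0(f^2)\ge0$ for $\deg f\le t+1$. It vanishes on all multiples, of degree at most $2t+2$, of the polynomials $z_e^2-z_e$ and $\sum_{e\ni a}z_e-1$.*

The second lemma is a quantitative form of the absence of a perfect matching.

**Lemma 2.** *For all $u_1,\dots,u_q\ge0$,*
$$\frac1s\sum_{a=1}^s\max_e\bigl(u_e-s[a\notin e]\bigr)\le\frac12+\frac1s\sum_eu_e^2-\frac1{8s}.$$

*Proof.* If $u=\max_eu_e\ge s$, the left side is at most $u\le u^2/s$, and the inequality holds.

Otherwise the inner maximum equals $m_a=\max_{e\ni a}u_e$. Put $r_a=\sum_{e\ni a}u_e^2-m_a^2\ge0$. Every edge has two ends, so
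$$\frac12+\frac1s\sum_eu_e^2-\frac1s\sum_am_a=\frac1{2s}\sum_a\bigl((m_a-1)^2+r_a\bigr).$$
If every term of the last sum were less than $1/4$, each vertex would lie on exactly one edge with $u_e>1/2$. These edges would form a perfect matching. Hence some term is at least $1/4$. ∎

We can now state the main result.

**Theorem 1.** *Let $t\ge0$ and $p\ge3$ be integers, and let $\delta=1/p$. There are a number $C>0$ and an instance on a tree with unit edges, unit demands and maximum degree 3 such that:*

*(a) some solution of level $t$ has opening cost $\delta C$ and transportation cost at most $(1+2\delta)C$;*

*(b) every integer solution with opening cost at most $3C$ has transportation cost at least $(3-6\delta)C$.*

*The number of stages satisfies $\ln k=O\bigl((t+1)^8p^2\ln^3((t+1)p)\bigr)$.*

**Corollary 1.** *For every fixed $t$, the least $\alpha$ such that $\mathrm{OPT}\le\alpha\,\mathrm{Las}_t$ on all trees and for all numbers of stages is $\alpha=3$. The same holds with LP in place of $\mathrm{Las}_t$.*

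*Proof.* By [1], $\mathrm{OPT}\le3\,\mathrm{LP}$ in every metric; rational demands reduce to unit demands by scaling and repeating points. The instance of Theorem 1 has
$$\mathrm{OPT}/\mathrm{Las}_t\ge(3-6\delta)/(1+3\delta).$$
Let $\delta\to0$ and use Remark 1. ∎

Theorem 1 says more than the corollary. Even if a rounding may increase the opening cost by any fixed factor, it cannot guarantee a factor below 3 for the transportation cost.

Before proving Theorem 1, we settle the question of exact solvability.

**Theorem 2.** *If $k$ is part of the input, the problem is strongly NP-hard on stars, even with opening costs 0 and 1.*

*Proof.* Take a Set Cover instance with sets $\Gamma_1,\dots,\Gamma_m$ whose union is $\{1,\dots,n\}$. Put $k=m+n+1$ and form a star with the following leaves.

| Leaf | Length of its edge | Stages available there |
|---|---|---|
| $v_i$, $1\le i\le m$ | $i$ | $1,\dots,i$ |
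| $v_{ia}$, $a\in\Gamma_i$ | $(m+a-i)/2$ | $i+1,\dots,m+a$ |
| $j_a$, $1\le a\le n$ | $k$ | $m+a+1,\dots,k$ |

Each $j_a$ has demand $m+1$. Facilities of stage 1 cost 1, and all others are free.

Consider a route for $j_a$. If it enters and later leaves some $j_{a'}$, its length is at least $3k$. Otherwise it performs at least $m+a$ stages before its final edge, which has length $k$. The initial stay at a leaf $v_i$, and each stay at a leaf $v_{ia'}$, adds to the length exactly the number of stages available at that leaf. A later stay at $v_i$ adds twice that number.

Thus the length is an integer not less than $m+a+k$. For equality, the stays before $j_a$ must use all their available stages and must end exactly at stage $m+a$. This happens only for the routes $v_i,v_{ia},j_a$ with $a\in\Gamma_i$. Any other route costs at least $m+1$ more, which exceeds the sum of all opening costs. Therefore $\mathrm{OPT}-(m+1)\sum_a(m+a+k)$ is the minimum size of a cover. All numbers are polynomially bounded. ∎

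## 4 Description of the Network

We first explain the idea. All consumers lie at depth $H$, and the product must pass $H$ blocks of stages. A block performed on the direct way down costs nothing extra, while any other block costs about 2.

The facilities are arranged along curves with slopes $1\pm\beta e$, one curve for each edge $e$ of $K_s$. This arrangement is repeated on $L$ scales. The changes of slope have mean zero, so they cost the relaxation only $O(\beta q\sqrt L)H$. In an integer solution with a bounded budget, the number of blocks performed on the way down shrinks by a factor $1-\Omega(\beta/s^2)$ per scale. We therefore take $1/\beta\ll L\ll1/\beta^2$.

The exact parameters are
$$A=512s^2\lceil\ln(3p^2)\rceil,\qquad Q=2Aq^2p^2,\qquad \beta=1/Q,\qquad L=AQ,$$
$$S=60LQqp,\qquad R=S^4,\qquad W=Q^L,\qquad H=WR^L.$$
Note that $R$ is even and $\beta q\le1/(16s)$.

**The tree.** For $0\le\kappa\le L$, divide $(0,H]$ into half-open intervals of length $WR^\kappa$. These are the *intervals of rank* $\kappa$. The midpoints of the intervals of positive rank are distinct integers.

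Let $T$ be the following rooted tree of height $H$ with unit edges. A vertex whose depth is one of these midpoints has $s$ children, labelled $1,\dots,s$. Every other vertex of depth less than $H$ has one child. The demand points are the leaves, each with demand $1/|J|$.

A leaf $j$ is specified by its *labels* $a_I(j)$, one for each interval $I$ of positive rank. Below, $\mathbb E$ denotes the average over the leaves, so the labels are independent and uniform. The ancestor of $j$ at depth $d$ is determined by the labels whose midpoints are less than $d$.

**Boxes.** A *box of rank* $\kappa$ is a rectangle whose horizontal side is an interval of rank $\kappa$. There is one box of rank $L$, namely $B^*=(0,H]\times(0,H]$. The others are defined recursively.

Let $B$ have positive rank, width $w$ and height $h$. Use *normalized coordinates* $(\xi,\eta)$, in which $B$ is the unit square, and put
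$$\varphi_e(\xi)=\xi+\beta e\min(\xi,1-\xi),\qquad e=1,\dots,q.$$
These functions are increasing and 2-Lipschitz, and
$$|\varphi_e(\xi)-\varphi_{e'}(\xi)|\ge\beta\min(\xi,1-\xi)\quad\text{for } e\ne e'. \tag{5}$$
The *children* of $B$ are
$$B(e,m)=\Bigl(\tfrac{m-1}R,\tfrac mR\Bigr]\times\Bigl(\varphi_e\bigl(\tfrac{m-1}R\bigr),\varphi_e\bigl(\tfrac mR\bigr)\Bigr],\qquad 1\le e\le q,\quad 1\le m\le R.$$
We call $e$ the *strand* and $m$ the *column* of the child. Its height is $h(1+\beta e)/R$ for $m\le R/2$, and $h(1-\beta e)/R$ otherwise. By induction, the height of a box of rank $\kappa$ is divisible by $(QR)^\kappa$, and all corners are integer points. Boxes reached by different sequences of children are regarded as different objects, even when they overlap.

**Sites.** A box $(d_0,d_0+W]\times(\lambda_0,\lambda_0+h]$ of rank 0 carries $h$ *marks* of its own, at the points
$$(d,\lambda)=\bigl(d_0+\min(n,W),\ \lambda_0+n\bigr),\qquad n=1,\dots,h.$$
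For a mark and $1\le\kappa\le L$, let $I_\kappa$ be the horizontal side of its ancestor box of rank $\kappa$. Let $e_\kappa$ be the strand through which it descends from that box.

A *site* is a pair consisting of a mark $(d,\lambda)$ and a vertex $v\in T$ of depth $d$, subject to one condition: whenever $d$ exceeds the midpoint of $I_\kappa$, the label chosen at that midpoint by the path to $v$ is an end of $e_\kappa$. A site *belongs to* the box of its mark and to all ancestors of that box. It *lies on* a leaf $j$ if $v$ is on the path from the root to $j$.

**Stages.** There are $k=pH+1$ stages, numbered $0,\dots,pH$. Divide every edge of $T$ into $p$ equal parts.

- Stage 0 has a single facility, at the root.
- A stage $r$ not divisible by $p$ has a facility at every node whose depth is congruent to $r/p$ modulo 1.
- The facilities of stage $p\lambda$, $1\le\lambda\le H$, are the sites with second coordinate $\lambda$. Each is attached to its vertex $v$ by its own edge of length zero.

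Facilities of the first two kinds are called *auxiliary* and are free. The edges of length zero will be given positive lengths at the end.

**Opening costs.** For a box $B$ and a leaf $j$, define a linear form $\ell_B=\ell_B(j)$ in the variables $y_i$. If $B$ has rank 0 and height $h$, then $\ell_B$ is $1/h$ times the sum of $y_i$ over the sites of $B$ lying on $j$. For positive rank,
$$\ell_B=\frac1R\Bigl(\frac2s\sum_{m\le R/2}\sum_e\ell_{B(e,m)}+\sum_{m>R/2}\sum_e\ell_{B(e,m)}\Bigr). \tag{6}$$
The costs $g_i\ge0$ are defined by the identity of linear forms
$$\sum_ig_iy_i=\delta H\,\mathbb E\,\ell_{B^*}. \tag{7}$$

## 5 The Estimates

### 5.1 The Relaxation

A *plan* $\sigma$ for a leaf $j$ chooses an edge $\sigma(I)\ni a_I(j)$ for every interval $I$ of positive rank. Start from $B^*$ and repeatedly replace the box over $I$ by its $R$ children in strand $\sigma(I)$. This produces $R^L$ boxes of rank 0. Their horizontal sides partition $(0,H]$, and so do their vertical sides, in the same order.

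Their marks are therefore $(d_\lambda,\lambda)$, $\lambda=1,\dots,H$, with $1\le d_1\le\dots\le d_H\le H$. Each mark, together with the ancestor $v_\lambda$ of $j$ at depth $d_\lambda$, is a site. The *route of the plan* starts at the root. For each $\lambda$ it then uses the $p-1$ interior nodes of the edge above $v_\lambda$, followed by this site. Different plans for $j$ have different routes.

**Lemma 3.** *The route of every plan has length at most $(1+\delta)H$.*

*Proof.* The route moves upwards only when $d_\lambda=d_{\lambda-1}$, and then by less than 1. Let $h$ range over the heights of the $R^L$ chosen boxes. Since $\sum h=H=R^LW$, the length is at most
$$H+2\sum\max(h-W,0)=H+\sum|h-W|.$$

Within a strand, the ratio of height to width is multiplied by $1+\beta e$ for half of the children and by $1-\beta e$ for the other half. Hence the mean of $(h/W)^2$ is at most
$$(1+\beta^2q^2)^L\le\exp(\delta^2/2)\le1+\delta^2.$$
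The mean of $h/W$ is 1, so the mean of $|h/W-1|$ is at most $\delta$. ∎

**Lemma 4.** *There is a solution of level $t$ with opening cost $\delta H$ in which $\Lambda(x_{Pj})=0$ unless $P$ is the route of a plan for $j$.*

*Proof.* Introduce a separate group of variables $z^I_1,\dots,z^I_q$ for every interval $I$ of positive rank. On the polynomials of degree at most $2t+2$ *in each group*, define a linear functional by
$$\Lambda_1\Bigl(\prod_If_I(z^I)\Bigr)=\prod_I\Lambda_0(f_I).$$
A Kronecker product of positive semidefinite matrices is positive semidefinite. Hence $\Lambda_1(f^2)\ge0$ if $f$ has degree at most $t+1$ in each group.

Lemma 1 gives two further rules, valid whenever the arguments lie in the domain of $\Lambda_1$. Both are checked on monomials $f$, where $\Lambda_1$ factorizes.

(i) If $u$ is a product of variables from distinct groups, then $\Lambda_1(u^2f)=\Lambda_1(uf)$. In particular, $\Lambda_1(uf^2)=\Lambda_1((uf)^2)\ge0$ when $f$ has degree at most $t$ in each group.

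(ii) If $u$ is a product of sums $\sum_{e\ni a}z_e^I$ from distinct groups, then $\Lambda_1(uf)=\Lambda_1(f)$.

Now make the following substitution:

- $y_i\mapsto1$ for an auxiliary facility;
- $y_i\mapsto\prod_{\kappa=1}^Lz^{I_\kappa}_{e_\kappa}$ for a site;
- $x_{Pj}\mapsto\prod_Iz^I_{\sigma(I)}$ if $P$ is the route of a plan $\sigma$ for $j$, and $x_{Pj}\mapsto0$ otherwise.

Every image has degree at most 1 in each group. So substitution followed by $\Lambda_1$ defines a functional $\Lambda$ on polynomials of degree at most $2t+2$. It has $\Lambda(1)=1$ and is nonnegative on squares.

The conditions for (4) follow from (i). Those for (2) follow from (ii), because
$$\sum_Px_{Pj}\mapsto\prod_I\sum_{e\ni a_I(j)}z_e^I.$$

For (3), let $\psi=y_i-\sum_{P\ni i}x_{Pj}$ and $\deg f\le t$. There are three cases.

- If $i$ is auxiliary, then $\Lambda(\psi f^2)=\sum_{P\not\ni i}\Lambda(x_{Pj}f^2)\ge0$.
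- If $i$ is a site used by no plan for $j$, then $\Lambda(\psi f^2)=\Lambda(y_if^2)\ge0$.
- If some plan for $j$ uses the site $i$, then the plans for $j$ that use it are exactly those with $\sigma(I_\kappa)=e_\kappa$ for all $\kappa$. The image of $\sum_{P\ni i}x_{Pj}$ is then the image of $y_i$ times a product as in (ii). Hence $\Lambda(\psi f^2)=0$.

It remains to compute the opening cost. Fix $j$. Call a box *compatible* if every step on the way to it from $B^*$ that passes from a box over $I$ to a child $(e,m)$ with $m>R/2$ satisfies $a_I(j)\in e$. Let $\pi_B$ be the product of $\Lambda_0(z_e)$ over all steps on the way to $B$.

We claim that $\Lambda(\ell_B)=\pi_B$ for compatible $B$, and $\Lambda(\ell_B)=0$ otherwise. For rank 0, each mark gives exactly one site lying on $j$ if $B$ is compatible, and none otherwise. The induction step follows from (6), since
$$\sum_{e\ni a}\Lambda_0(z_e)=1,\qquad \frac2s\sum_e\Lambda_0(z_e)=1.$$
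Thus $\Lambda(\ell_{B^*})=1$, and (7) gives the opening cost $\delta H$. ∎

### 5.2 Integer Solutions

Fix an integer solution, so that each $\ell_B$ becomes a function of the leaf. A *chain* for $j$ is a sequence of open sites lying on $j$ along which both coordinates $d$ and $\lambda$ strictly increase.

For a box $B$ of width $w$ and height $h$, let $X_B(j)$ be the maximum size of a chain for $j$ formed by sites of $B$, divided by $\sqrt{wh}$. Such a chain has at most $\min(w,h)$ elements, so $0\le X_B\le1$.

**Lemma 5.** *Every route for $j$ through open facilities has length at least*
$$H+2(1-\delta)\bigl(1-X_{B^*}(j)\bigr)H.$$

*Proof.* The route is a walk from the root $v_0$ to $j$. Its length is $H+2U$, where $U$ is the total distance travelled upwards. Let $v_\lambda$ be the vertex of the site used at stage $p\lambda$.

Form a second walk in $T$ that follows shortest paths through
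$$v_0,\ \operatorname{parent}(v_1),\ v_1,\ \dots,\ \operatorname{parent}(v_H),\ v_H,\ j.$$
Let $U'$ be its upward distance. We claim that $U\ge(1-\delta)U'$. The final parts of the two walks coincide, so it suffices to compare them between $v_{\lambda-1}$ and $v_\lambda$.

If $v_\lambda$ is neither $v_{\lambda-1}$ nor one of its ancestors, the second walk follows the shortest path between them. The first walk then goes upwards at least as far.

Otherwise the second walk goes upwards by $n=\operatorname{depth}(v_{\lambda-1})-\operatorname{depth}(v_\lambda)+1$. The $p$ moves of the first walk change the depth by $\delta+n_1,\dots,\delta+n_p$, where the $n_r$ are integers with sum $-n$. A move with $n_r<0$ goes upwards by at least $|n_r|-\delta\ge(1-\delta)|n_r|$. This proves the claim.

The second walk makes $H+U'$ downward steps. Exactly $H$ of them are first traversals of edges of the path from the root to $j$, and these occur in order of depth. So at least $H-U'$ of the $H$ steps $\operatorname{parent}(v_\lambda)\to v_\lambda$ are such first traversals. Their sites form a chain. Hence $H-U'\le HX_{B^*}(j)$, and the lemma follows. ∎

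Let $\mathcal F_B$ be the collection of labels whose midpoints do not exceed the left end of the horizontal side of $B$.

For the next two lemmas, fix a box $B$ of positive rank over an interval $I$, and put $a=a_I(j)$. The collection $\mathcal F_m=\mathcal F_{B(e,m)}$ does not depend on $e$. Write
$$X_{em}=X_{B(e,m)},\qquad Y_{em}=\mathbb E(X_{em}\mid\mathcal F_m),\qquad
\tau_{em}=\begin{cases}1+\beta e/2,&m\le R/2,\\ 1-\beta e/2,&m>R/2.\end{cases}$$
Thus $\tau_{em}/R$ is the arithmetic mean of the normalized width and height of $B(e,m)$.

A *staircase* $\mathcal S$ is a sequence, possibly empty, of children $(e,m)$ with two properties:

- the lower left corner of each member is coordinatewise at least the upper right corner of the preceding one;
- $a\in e$ for every member with $m>R/2$.

A staircase has at most one member in each column. Call a member *wrong* if $a\notin e$.

**Lemma 6.** *A staircase with $\nu$ wrong members satisfies*
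$$\frac1R\sum_{\mathcal S}\tau_{em}\le1-\frac{\beta\nu}{4R}.$$

*Proof.* The members have disjoint projections on both axes, which settles the case $\nu=0$.

Otherwise let $(e,m)$ be the last wrong member, and put $\xi=m/R$. Then $\nu/R\le\xi\le1/2$. Let $(\xi',\varphi_{e'}(\xi'))$ be the lower left corner of the next member. If there is none, take $\xi'=1$ and any $e'\ni a$. In both cases $e'\ne e$.

The projections leave uncovered gaps of lengths $\gamma_1=\xi'-\xi$ and $\gamma_2=\varphi_{e'}(\xi')-\varphi_e(\xi)$. By (5) and the Lipschitz property, $\beta\xi\le\gamma_2+2\gamma_1$. Hence $(\gamma_1+\gamma_2)/2\ge\beta\nu/(4R)$. ∎

A chain may change strands, and it is chosen with knowledge of all labels. The next lemma shows that it gains little over a staircase evaluated by the conditional means $Y_{em}$.

**Lemma 7.** *We have*
$$\mathbb E(X_B\mid\mathcal F_B)\le\mathbb E\Bigl(\max_{\mathcal S}\frac1R\sum_{\mathcal S}\tau_{em}Y_{em}\Bigm|\mathcal F_B\Bigr)+\frac\delta L.$$

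*Proof.* Put
$$D=\frac1R\max_e\ \max_{m_1\le m_2}\ \Bigl|\sum_{m=m_1}^{m_2}\tau_{em}(X_{em}-Y_{em})\Bigr|.$$
The variable $X_{em}$ is determined by $\mathcal F_{m+1}$, where $\mathcal F_{R+1}$ denotes all labels. So for each $e$ the partial sums form a martingale with increments at most 2 in absolute value. By Doob's $L^2$ inequality, its largest absolute value has conditional mean at most $4\sqrt R$ given $\mathcal F_1=\mathcal F_B$. Therefore
$$\mathbb E(D\mid\mathcal F_B)\le8q/\sqrt R=8q/S^2. \tag{8}$$

Fix a leaf and a longest chain in $B$, and use normalized coordinates. Discard the sites with $\xi\le1/S$ or $\xi>1-1/S$. They lie in two rectangles of sizes $\frac1S\times\frac2S$ and $\frac1S\times\frac1S$, so they contribute at most $3/S$ to $X_B$.

Split the remaining sites into maximal *runs* of consecutive sites from the same strand of $B$. A site $(\xi,\eta)$ of strand $e$ satisfies $|\eta-\varphi_e(\xi)|\le2/R$. If consecutive sites $(\xi,\eta)$ and $(\xi',\eta')$ belong to different strands, then (5) gives
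$$\frac1{QS}\le\frac4R+(\eta'-\eta)+2(\xi'-\xi).$$
Here $4/R\le1/(2QS)$, and the quantities $(\eta'-\eta)+2(\xi'-\xi)$ sum to at most 3 along the chain. Hence there are at most $6QS+1\le7QS$ runs.

Consider a run in strand $e$ that starts in column $m_1$ and ends in column $m_2$. By the inequality of arithmetic and geometric means, its sites in column $m$ contribute at most $\tau_{em}X_{em}/R$ to $X_B$. Call the children $(e,m)$ with $m_1<m<m_2$ *inner*. The whole run contributes at most
$$\frac4R+D+\frac1R\sum_{\text{inner}}\tau_{em}Y_{em}.$$

The inner children lie in the rectangle spanned by the first and last sites of the run. If one of them has $m>R/2$, then $m_2>R/2$, and the definition of a site gives $a\in e$. Consequently the inner children of all runs together form a staircase.

By (8), the remaining terms have conditional mean at most
$$\frac3S+7QS\Bigl(\frac4{S^4}+\frac{8q}{S^2}\Bigr)\le\frac{60Qq}S=\frac\delta L.\qquad∎$$

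We now show that a fixed factor is lost on every scale. Put
$$\theta=\frac\beta{16s},\qquad\rho=1-\frac\theta{32s}.$$

**Lemma 8.** *Every box $B$ of rank $\kappa$ satisfies*
$$\mathbb E(X_B\mid\mathcal F_B)\le\rho^\kappa\,\bigl(\mathbb E(\ell_B\mid\mathcal F_B)\bigr)^{\theta/2}+\frac{\kappa\delta}L.$$

*Proof.* Let $\kappa=0$, and let $B$ have height $h$. Exactly $h\ell_B$ open sites of $B$ lie on $j$, and $\ell_B\le1$. A chain has at most $\min(W,h\ell_B)\le\sqrt{Wh\ell_B}$ elements. Thus $X_B\le\ell_B^{1/2}\le\ell_B^{\theta/2}$, and Jensen's inequality gives the claim.

Let $\kappa\ge1$. Fix the labels in $\mathcal F_B$; all expectations below are conditional on them. Put $\mu=\mathbb E\,\ell_B$. If $\mu=0$, no open site of $B$ lies on any leaf under consideration, and $X_B=0$. Otherwise put
$$u_{em}=\bigl(\mathbb E(\ell_{B(e,m)}\mid\mathcal F_m)/\mu\bigr)^{1/2}.$$
By (6),
$$\frac1R\,\mathbb E\Bigl(\frac2s\sum_{m\le R/2}\sum_eu_{em}^2+\sum_{m>R/2}\sum_eu_{em}^2\Bigr)=1. \tag{9}$$

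The induction hypothesis says that $Y_{em}\le\rho^{\kappa-1}\mu^{\theta/2}u_{em}^\theta+(\kappa-1)\delta/L$. In view of Lemmas 6 and 7, it suffices to prove
$$\mathbb E\max_{\mathcal S}\frac1R\sum_{\mathcal S}\tau_{em}u_{em}^\theta\le\rho. \tag{10}$$

Define the nonnegative variables
$$Z_m=\begin{cases}\max_e\bigl(u_{em}-s[a\notin e]\bigr),&m\le R/2,\\ \max_eu_{em},&m>R/2.\end{cases}$$
A staircase with $\nu$ wrong members has $\sum_{\mathcal S}u_{em}\le\sum_mZ_m+s\nu$. Using $u^\theta\le1-\theta+\theta u$ and Lemma 6, we get
$$\frac1R\sum_{\mathcal S}\tau_{em}u_{em}^\theta\le(1-\theta)\Bigl(1-\frac{\beta\nu}{4R}\Bigr)+\theta\Bigl(1+\frac{\beta q}2\Bigr)\frac{\sum_mZ_m+s\nu}R.$$
The total coefficient of $\nu$ is nonpositive, because
$$\theta(1+\beta q/2)s\le\beta/8\le(1-\theta)\beta/4.$$
Since $\beta q/2\le1/(32s)$, every staircase therefore satisfies
$$\frac1R\sum_{\mathcal S}\tau_{em}u_{em}^\theta\le1-\theta+\theta\Bigl(1+\frac1{32s}\Bigr)\frac1R\sum_mZ_m. \tag{11}$$

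For $m\le R/2$, column $m$ begins strictly before the midpoint of $I$. So the label $a$ is uniform and independent of $\mathcal F_m$, which determines all $u_{em}$. Lemma 2 yields
$$\mathbb EZ_m\le\frac12+\frac1s\,\mathbb E\sum_eu_{em}^2-\frac1{8s}.$$
For $m>R/2$ we use $Z_m\le\frac12+\frac12\sum_eu_{em}^2$. Summing and applying (9), we obtain
$$\frac1R\sum_m\mathbb EZ_m\le1-\frac1{16s}.$$
Hence the right side of (11) has mean at most $1-\theta/(32s)=\rho$. This proves (10). ∎

### 5.3 Proof of Theorem 1

In the solution of Lemma 4, the numbers $\Lambda(x_{Pj})$ are nonnegative and sum to 1 for each $j$. The total demand is 1. By Lemma 3, the transportation cost is at most $(1+\delta)H$, while the opening cost is $\delta H$.

Now take an integer solution with opening cost at most $3H$. By (7), $\mathbb E\,\ell_{B^*}\le3p$. Also
$$\rho^L\le\exp\Bigl(-\frac A{512s^2}\Bigr)\le\frac1{3p^2}.$$
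Lemma 8 gives
$$\mathbb EX_{B^*}\le\frac{(3p)^{\theta/2}}{3p^2}+\delta\le2\delta.$$
By Lemma 5, the transportation cost is at least
$$H+2(1-\delta)(1-2\delta)H\ge(3-6\delta)H.$$

It remains to normalize the network. Replace each node of degree greater than 3 by a path of zero-length edges, so that all degrees are at most 3. Keep its facilities at one node of that path. Then give every zero-length edge the length $1/(pK)$, where $K$ is a large integer.

No distance decreases, so the lower bound remains valid. Constraints (2)–(4) do not involve lengths, so $\Lambda$ remains a solution of level $t$. For large $K$, each of the finitely many routes of plans has length at most $(1+2\delta)H$.

Divide each edge of length $1/p$ into $K$ equal parts. Multiply all lengths by $pK$, all demands by $|J|$, and all opening costs by $pK|J|$. The edges and demands are now of unit size, and (a) and (b) hold with $C=pK|J|H$.

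Finally, $k=p(QR)^L+1$, where $L=2A^2q^2p^2=O(s^8p^2\ln^2p)$ and $\ln(QR)=O(\ln(sp))$. This gives the stated bound on $\ln k$. ∎

## 6 Conclusion

For one stage, the standard relaxation of the facility location problem is exact on a tree. We have shown that with an unbounded number of stages its gap on trees is 3, the same as in arbitrary metrics, and that no fixed level of the Lasserre hierarchy reduces it. Exact solution is then strongly NP-hard even on stars.

Theorem 1 concerns relaxations and is not a hardness of approximation result. It leaves open whether a polynomial algorithm can achieve a constant ratio below 3 on trees for all $k$. Such a guarantee would need a lower bound on the optimum other than a fixed level of the hierarchy for (1)–(4). It would also be interesting to determine how fast the gap on trees approaches 3 as $k$ grows.
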